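# Modified Center Methods for Degenerate Problems

Claude

*Autonomous unpublished manuscript*

# (Lipschitz Estimates without an Error Bound)

**Abstract.** R. Polyak estimated the rate of his Modified Center Method (MCM) under linear independence, strict complementarity and second order sufficiency. He asked what happens without them.

We consider convex programs with a Slater point, a nonempty bounded solution set, and $C^3$ functions whose Hessians have constant null spaces. Convex quadratic and log-sum-exp functions are of this kind. No nondegeneracy is assumed.

Let $\kappa_s$ be the barrier parameter at step $s$ divided by the objective gap of the center. Suppose that the parameter is large enough and nondecreasing, the gap is nonincreasing, and $\kappa_{s+1}/\kappa_s$ is bounded. We prove that the $s$-th exact MCM minimizer lies within $C/(\kappa_1+\dots+\kappa_s)$ of the solution set. The estimate is sharp, and it fails for convex quartics. On the same class in $\mathbb R^n$, a classical center with gap $1/\kappa$ can be at a distance of order $\kappa^{-1/2^{n-1}}$.

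With a fixed center and parameter the error is $O(1/s)$, and the "hot" start of Newton's method always sets in.

We also prove a nonasymptotic estimate for a shifted distance function of high order. It reduces the search for a point within distance $\varepsilon$ of the solution set to convex minimization with $O((n\ln\chi+\ln\varepsilon^{-1})^2)$ digits. The condition number $\chi$ is finite for every problem of the class.

## 1. Introduction

The method of centers goes back to P. Huard [Huar67]. It minimizes an Interior Distance Function (IDF) over the part of the feasible set below the current objective level, and then lowers the level. Through the work of J. Renegar [Ren88] it became a foundation of polynomial interior point methods. Their guarantees concern the objective gap.

For degenerate problems the gap says very little about the distance to the solution set. T. Wang and J.-S. Pang [WanP94] showed that convex quadratic systems have an error bound with Hölder exponent $2^{-d}$, where the degree of singularity $d$ can grow with the dimension. Central paths can be equally slow; see Section 3 and, for semidefinite programs, [SrWW21].

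In the 90s R. Polyak introduced Modified Barrier Functions (MBFs) [Pol92] and Modified Interior Distance Functions (MIDFs) [Pol97]. Both shift the constraints and weight them by Lagrange multipliers. The Basic Theorem of [Pol97] bounds the error of the MCM by a multiple of $\Delta/k$, where $\Delta$ is the gap of the center and $k$ is the barrier parameter. Its proof uses the implicit function theorem at a nondegenerate solution. The degenerate case is the first open question of that paper.

For linear programs, M. Powell [Pow95] proved without nondegeneracy that the MBF iterates converge to a Chebyshev-type center of the optimal face. This is the result closest to ours. For nonlinear convex programs, D. Jensen and R. Polyak [JenP94] and R. Polyak and M. Teboulle [PolT97] obtained dual and ergodic primal convergence. For the related exterior distance function, [Pol17] gives convergence in value, and a linear rate under second order conditions.

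Recent results on rates in the degenerate case keep some regularity assumption. Azizian et al. [AzIMM22] estimate Bregman proximal iterates, which for us would be the multipliers, under a growth condition. Díaz et al. [DiaILY26] replace strict complementarity by metric subregularity. Mohammad-Nezhad et al. [MohST26] accelerate singular central paths under a predictor regularity condition, using derivatives whose order is at least the ramification index.

This leaves the following question: **do the multipliers overcome the Hölder exponent of a degenerate problem, or does the MCM inherit it from the classical centers?**

We show that they overcome it. Under the assumptions listed in the abstract, the last iterate satisfies an estimate of the first order in $\Delta/k$, whatever the degree of singularity. The multipliers separate into scales, and each scale fixes a new group of directions. In effect the method carries out a facial reduction [BorW81], and each reduction costs a constant factor instead of a square root.

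Section 2 gives the assumptions, and Section 3 shows what happens to classical centers. Sections 4 and 5 prepare the Basic Theorem, which is proved in Section 6. Examples, the nonasymptotic estimate and the "hot" start follow. The linear algebra is in the Appendix.

## 2. Problem Formulation and Basic Assumptions

Let $f_0,-f_1,\dots,-f_m$ be convex $C^3$ functions on $\mathbb R^n$. We consider
$$f^*=\min\{f_0(x): f_i(x)\ge0,\ i=1,\dots,m\},\tag{2.1}$$
with solution set $X^*$ and Lagrangian $L(x,u)=f_0(x)-\sum u_if_i(x)$. We assume:

**A1.** The Slater condition holds.

**A2.** $X^*$ is nonempty and bounded.

**A3.** For $i=0,\dots,m$, the null space of $\nabla^2f_i(x)$ does not depend on $x$.

A3 says that each function has the form $\pm g(Ax)+b^Tx$ with $\nabla^2g\succ0$, a structure familiar from [LuoT92]. It holds for convex quadratically constrained programs and for geometric programs in convex form. By A1, the set $U^*$ of optimal multipliers is a nonempty polytope.

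Let $P_i$ be the orthogonal projector onto the range of $\nabla^2f_i$. The subspace
$$L_i=\{h:P_ih=0,\ \nabla f_i(x)^Th=0\}$$
does not depend on $x$. The function $f_i$ is constant along $L_i$, and every segment on which it is constant is parallel to $L_i$. For a subspace $V$, let $P_V$ be the orthogonal projector onto $V$, and put $R(V)=\{i\ge1:V\not\subset L_i\}$.

**The lexicographic center.** The following construction is known from the theory of penalty trajectories [ComS94], [Alv00]. Let $V_0=L_0$, and let $\mathcal A_0$ be the translate of $V_0$ that contains $X^*$.

Suppose $\mathcal A_r\subset\mathcal A_0$ is a translate of $V_r\ne\{0\}$ that meets $X^*$. By A2, $R(V_r)\neq\emptyset$, and
$$\sigma_r=\max_{x\in\mathcal A_r}\ \min_{i\in R(V_r)}f_i(x)\ge0$$
is attained on a compact convex set $X_r\subset X^*$. Let $I_r$ consist of the $i\in R(V_r)$ with $f_i\equiv\sigma_r$ on $X_r$. Averaging gives $z\in X_r$ with $f_i(z)>\sigma_r$ for all $i\in R(V_r)\setminus I_r$. In particular $I_r\ne\emptyset$. Put
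$$V_{r+1}=V_r\cap\bigcap_{i\in I_r}L_i,\qquad \mathcal A_{r+1}=z+V_{r+1}\supset X_r .$$

The subspaces decrease strictly, the $\sigma_r$ increase strictly, and the $X_r$ are nested. The process ends at a point $x^*\in X^*$. For $i\in R(V_r)$ we have $f_i(x^*)\ge\sigma_r$, with equality exactly when $i\in I_r$.

From now on $x^*=0$. Put $V^*=V_1$ if $V_0\ne\{0\}$ and $\sigma_0=0$, and $V^*=V_0$ otherwise. Then $X^*\subset V^*$, and $f_i(0)>0$ for $i\in R(V^*)$. Hence $X^*$ coincides with $V^*$ near the origin.

**Constants.** We write $|\cdot|$ for the Euclidean norm. The relation $a\lesssim b$ means $a\le Cb$ with $C$ independent of the iteration number, and $\asymp$ means both $\lesssim$ and $\gtrsim$.

On any ball about the origin there is $\chi$ such that, for all $i$, all $h\in\mathbb R^n$ and all $S\subset\{0,\dots,m\}$,
$$\begin{gathered}\chi^{-1}P_i\preceq\pm\nabla^2f_i\preceq\chi P_i,\qquad|\nabla f_i|\le\chi,\\ \operatorname{dist}\Big(h,\bigcap_{i\in S}L_i\Big)\le\chi\sum_{i\in S}\big(|P_ih|+|\nabla f_i(0)^Th|\big).\end{gathered}\tag{2.2}$$
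The sign is $+$ for $i=0$ and $-$ otherwise. Thus, for $x,z$ in the ball,
$$\begin{gathered}|f_i(x)-f_i(z)-\nabla f_i(z)^T(x-z)|\asymp|P_i(x-z)|^2,\\ |\nabla f_i(x)-\nabla f_i(z)|\lesssim|P_i(x-z)|.\end{gathered}\tag{2.3}$$
If $V$ is $\mathbb R^n$ or an intersection of some of the $L_i$, then
$$\operatorname{dist}(x,V\cap L_j)\lesssim\operatorname{dist}(x,V)+|P_jx|+|f_j(x)-f_j(0)|.\tag{2.4}$$

We need two assertions, both proved in the Appendix. The first is a form of conformal decomposition [Rock69]. The second is a block and complex version of the least squares bound of I. Dikin, G. Stewart and M. Todd [Dik74], [Ste89], [Tod90].

**Assertion 1.** *For a linear map $b$ on $\mathbb R^l$ there is $\chi$ such that every $z$ splits as $z'+z''$, where $b(z')=0$, each $z_i'$ lies between $0$ and $z_i$, and $|z''|_1\le\chi|b(z)|$.*

**Assertion 2.** *Fix $c_0>0$ and real linear maps $B_1,\dots,B_l$ with trivial common null space. Let $D_j\neq0$ be complex matrices with $\operatorname{Re}z^*D_jz\ge c_0\|D_j\||z|^2$ for all $z$. Then*
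$$\sum_jB_j^TD_j(B_jh-r_j)=0$$
*has a unique solution, and $|h|\le C\max|r_j|$. If each $D_j$ is multiplied by a positive number within $\epsilon$ of $1$, then $h$ changes by at most $C\epsilon\max|r_j|$. The constant $C$ depends only on $c_0$ and the $B_j$.*

## 3. Classical Centers

Consider the problem
$$\min\{x_1:\ f_j=x_j-x_{j+1}^2\ge0\ (j<n),\ \ f_n=x_n\ge0\}.\tag{3.1}$$
It satisfies A1–A3, and its only solution is $0$. Huard's center at the level $\alpha>0$ minimizes $-n\ln(\alpha-x_1)-\sum\ln f_j$. The optimality conditions are
$$f_1=(\alpha-x_1)/n,\qquad f_j=2x_{j+1}f_{j+1}\quad(j<n).$$

Backward induction gives $x_j\le2f_j$, since $x_j=f_j+x_{j+1}^2\le f_j+2x_{j+1}f_{j+1}$. Hence $f_1\ge\alpha/(n+2)$ and $4f_{j+1}\ge\sqrt{4f_j}$. Therefore
$$x_n\ge\frac14\Big(\frac{4\alpha}{n+2}\Big)^{1/2^{n-1}}.\tag{3.2}$$

Suppose the level is halved at every step. As $\varepsilon\to0$, the classical centers need at least $2^{n-1}\log_2\varepsilon^{-1}-O(1)$ steps to come within $\varepsilon$ of the solution. By Theorem 1 below, the MCM with the same levels and a large fixed parameter needs at most $\log_2\varepsilon^{-1}+O(1)$ steps.

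## 4. Modified Center Method

A center $y$ enters the MIDF only through its level $\alpha=f_0(y)$. With $\Delta(x)=\alpha-f_0(x)$, the MIDF is
$$F(x,\alpha,u,k)=\Big(\frac{|u|_1}{k}-1\Big)\ln\Delta(x)-\frac1k\sum_{i=1}^m u_i\ln\big(kf_i(x)+\Delta(x)\big).$$
Starting from $u^0>0$, the MCM of [Pol97] computes
$$x^s=\operatorname*{argmin}_xF(x,\alpha_s,u^{s-1},k_s),\qquad u_i^s=\frac{u_i^{s-1}}{1+\nu_sf_i(x^s)},\qquad\nu_s=\frac{k_s}{\alpha_s-f_0(x^s)}.\tag{4.1}$$

Put $\kappa_s=k_s/(\alpha_s-f^*)$ and $K_s=\kappa_1+\dots+\kappa_s$. For a fixed $\rho\ge1$ we allow all sequences with
$$\alpha_1\ge\alpha_2\ge\dots>f^*,\qquad k_0\le k_1\le k_2\le\dots,\qquad\kappa_{s+1}\le\rho\kappa_s.\tag{4.2}$$

**Proposition 1.** *There is $k_0$, depending only on $U^*$, $u^0$ and $\rho$, such that under (4.2) the method is well defined, $\{x^s\}$ is bounded, $\kappa_s/2\le\nu_s\le2\kappa_s$, and*
$$\operatorname{dist}(x^s,V_0)\lesssim1/K_s.$$

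**Proof.** As in [PolT97], we use the entropy distance. Put
$$\mathrm{KL}(v,u)=\sum\big(v_i\ln(v_i/u_i)-v_i+u_i\big),\qquad D(u)=\min_{v\in U^*}\mathrm{KL}(v,u),\qquad D_t=D(u^t).$$
Let $\Lambda\ge1$ bound $|u|_1$ on the set $\{D(u)\le D_0\}$, and take $k_0\ge200\Lambda$. We omit the index $t$ and mark step $t-1$ by a prime.

1\) *One step.* Assume inductively that $D_{t-1}\le D_0$, so $|u'|_1\le\Lambda$.

For $v\in U^*$ we have $f_0-f^*\ge\sum v_if_i$ and $|v|_1<k_0$. Hence the concave function $f^*-f_0+k_0\min(0,f_1,\dots,f_m)$ is nonnegative exactly on $X^*$, and all its upper level sets are bounded. The one at level $f^*-\alpha_1$ contains the domain of $F$. Since $F$ is convex and tends to $+\infty$ at the boundary of its domain, $x=x^t$ exists and lies in a fixed bounded set.

Put $Z=|u'|_1-|u|_1=\nu\sum u_if_i(x)$ and $\theta=1-Z/k\ge1-\Lambda/k$. Stationarity reads
$$\theta\nabla f_0(x)=\sum u_i\nabla f_i(x).\tag{4.3}$$
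So $x$ minimizes $L(\cdot,\lambda)$, where $\lambda=u/\theta$. For $v\in U^*$ set
$$\gamma=f^*-L(x,\lambda)\ge0,\qquad q=L(x,v)-f^*\ge0,\qquad\Gamma=\sum\lambda_if_i(x)=f_0(x)-f^*+\gamma .$$
Then
$$Z/\theta=\nu\Gamma=\nu(\gamma+q)+\sum v_i\nu f_i(x),\qquad1/\theta=1+\nu\Gamma/k.\tag{4.4}$$
Since $\nu f_i(x)>-1$, we have $\nu(\Gamma-\gamma)\ge-\Lambda$. It follows that $\theta\in[\frac12,2]$, $|Z|\le2\Lambda$, and $\nu/\kappa=1+\nu(\Gamma-\gamma)/k\in[\frac12,2]$.

Let $\omega(\tau)=\tau-\ln(1+\tau)$ and $e=\nu(\gamma+q)+\sum v_i\omega(\nu f_i(x))$. The inequality $|\tau|\le2\omega(\tau)+\sqrt{2\omega(\tau)}$ and (4.4) give $|Z|\le4e+2\sqrt{2\Lambda e}$. Together with $|Z|\le2\Lambda$, this gives $Z^2\le49\Lambda e$. Therefore
$$\mathrm{KL}(v,u)-\mathrm{KL}(v,u')=\sum v_i\ln(1+\nu f_i(x))-Z=\frac{Z^2}{k\theta}-e\le-\frac e2\tag{4.5}$$
for every $v\in U^*$. In particular,
$$D_t+\frac{\nu_t\gamma_t+Z_t^2}{196\Lambda}\le D_{t-1}.\tag{4.6}$$
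This closes the induction. So far A3 has not been used.

2\) *The bound $D_t\lesssim1/K_t$.* A short gradient step for $L(\cdot,\lambda)$ from the origin gives
$$\gamma\ge\sum\lambda_if_i(0)+c|\nabla_xL(0,\lambda)|^2 .$$
The distance to a nonempty polyhedron is at most a constant times the residual of its defining system [Hof52]. So some $v\in U^*$ satisfies $|v-\lambda|\lesssim\sqrt\gamma$.

If $i$ lies in the support of some element of $U^*$, then (4.5) bounds $u_i^t$ below by a positive constant depending only on $U^*$ and $u^0$. For such $i$ we bound the $i$-th term of $\mathrm{KL}(v,u)$ by $(v_i-u_i)^2/u_i$. Each other term equals $u_i\le2|v-\lambda|$. Since $|u-\lambda|\le2\Lambda|Z|/k$,
$$D_t\le C\sqrt{\gamma_t}+C_1Z_t^2/k_0^2,$$
where $C_1$ depends only on $U^*$ and $u^0$.

Take $k_0^2\ge392(1+\rho)\Lambda C_1$. By (4.6), at every step either $D_t\le D_{t-1}/(1+\rho)$ or $D_t+c\kappa_tD_t^2\le D_{t-1}$. Also $K_t\le(1+\rho)K_{t-1}$. In both cases $D_{t-1}\le B/K_{t-1}$ implies $D_t\le B/K_t$, provided $cB\ge1+\rho$.

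3\) *The last iterate.* From $f^*-\gamma'\le L(x,\lambda')$ and $\lambda_i'=\lambda_i(\theta/\theta')(1+\nu f_i(x))$ we get
$$\begin{aligned}\gamma'-\gamma&\ge\frac\theta{\theta'}\nu\sum\lambda_if_i(x)^2+\Big(\frac\theta{\theta'}-1\Big)\Gamma\\&\ge\frac{\nu\Gamma^2}{8\Lambda}-\frac2{k_0}\big(\nu'|\Gamma'\Gamma|+\nu\Gamma^2\big)\ \ge\ \frac{\nu\Gamma^2-\nu'\Gamma'^2}{16\Lambda}.\end{aligned}$$
Here we used (4.4), $|\lambda|_1\le2\Lambda$ and $\nu'\le4\nu$. Thus $\epsilon_t=\gamma_t+\nu_t\Gamma_t^2/(16\Lambda)$ is nonincreasing.

By (4.6), $\kappa_t\epsilon_t\lesssim D_{t-1}-D_t$. Summing over the $t\le s$ with $K_t>K_s/2$ gives $\epsilon_s\lesssim K_s^{-2}$. Hence $|f_0(x^s)-f^*|\le|\Gamma_s|+\gamma_s\lesssim1/K_s$. By (2.3) and (4.3),
$$|P_0x^s|^2\lesssim L(0,\lambda^s)-L(x^s,\lambda^s)\le\gamma_s .$$
Now apply (2.4). ∎

## 5. Lagrangian Minimizers on a Slice

Let $\varphi_i$, $i\in R$, be concave functions of the form $\pm f_i+\text{const}$ with $\varphi_i(0)\ge0$, and put $a_i=\nabla\varphi_i(0)$. Call $i$ *active* if $\varphi_i(0)=0$ and *passive* otherwise. For a subspace $V$ define
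$$b(p)=\Big(P_V\sum p_ia_i,\ (p_i)_{i\text{ passive}}\Big),\qquad\mathcal C=\{v\ge0:b(v)=0\}.$$
Let $J$ be the union of the supports of the vectors in $\mathcal C$. Fix $\bar v\in\mathcal C$ with $\bar v_i\ge1$ on $J$.

By Assertion 1, every $p\ge0$ can be written as
$$p=v+z,\qquad v\in\mathcal C,\quad z\ge0,\qquad\sum_{i\notin J}p_i\le|z|_1\lesssim|b(p)|.\tag{5.1}$$

Let $x$ lie in a fixed ball about the origin, and let $p$ be a probability vector with
$$\sum p_i\nabla\varphi_i(x)\perp V.\tag{5.2}$$
Thus $x$ maximizes $\sum p_i\varphi_i$ on the slice $x+V$. Put
$$\xi=x-P_Vx,\qquad\psi_i=\varphi_i(x)-a_i^T\xi,\qquad H=|\xi|^2+\sum p_i|P_ix|^2+\sum_{i\text{ passive}}p_i .$$

**Proposition 2.** *The following hold with constants independent of $x$, $p$ and $\delta$.*

*a) $|b(p)|^2\lesssim H$ and $cH-C|\xi|^2\le\sum p_i\psi_i\lesssim H$. Also $\sum v_i\psi_i\le0$ for $v\in\mathcal C$.*

*b) Suppose $\delta>0$ and all $\varphi_i(x)\ge-\delta$. Put $\eta=\delta+|\xi|$. Then $|\varphi_i(x)|\lesssim\eta$ for $i\in J$, and*
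$$H\lesssim\eta^2+\sum_{i\notin J}p_i\max(\varphi_i(x),0).$$

**Proof.** a) By (5.2), $P_V\sum p_ia_i=P_V\sum p_i(a_i-\nabla\varphi_i(x))$. So (2.3) gives the first bound. By (5.2) and (2.3),
$$\sum p_i\big(\varphi_i(x)-\varphi_i(\xi)\big)\asymp\sum p_i|P_i(x-\xi)|^2 .$$
Since $\varphi_i(\xi)=\varphi_i(0)+a_i^T\xi+O(|\xi|^2)$, the bounds on $\sum p_i\psi_i$ follow. For $v\in\mathcal C$, concavity gives $\sum v_i\psi_i\le\sum v_ia_i^T(x-\xi)=0$.

b) By a), $\sum\bar v_i\varphi_i(x)\lesssim|\xi|$. Together with $\varphi_i(x)\ge-\delta$, this bounds $\varphi_i(x)$ on $J$. With the decomposition (5.1),
$$cH-C|\xi|^2\le\sum z_i\psi_i\le C\eta\sqrt H+\sum_{i\notin J}p_i\varphi_i(x).$$
The term $C\eta\sqrt H$ is absorbed by Young's inequality. ∎

## 6. Basic Theorem

Here is the idea of the proof. Suppose the iterates are close to a subspace $V\subset V_0$. On the slices parallel to $V$, only the constraints in $R(V)$ act. Their multipliers may be tiny, but the update is homogeneous, so after normalization they obey the same law.

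The constraint $j$ with the largest normalized multiplier then forces the iterates close to $V\cap L_j$. We repeat this until the solution set is reached. The difficulty is that $j$ changes with time and that no power of the error may be lost.

**Theorem 1.** *Assume A1–A3. Let $u^0>0$, and let (4.2) hold with $k_0$ from Proposition 1. Then there is $C$ such that the MCM iterates satisfy*
$$\operatorname{dist}(x^s,X^*)\le\frac C{\kappa_1+\dots+\kappa_s},\qquad|x^s-x^*|\le\frac Cs\qquad(s\ge1).\tag{6.1}$$
*The constant may depend on the problem, on $u^0$ and on the sequences in (4.2).*

**Proof.** Fix $r$ with $V_r\ne\{0\}$. For $i\in R(V_r)$ put
$$\varphi_i=f_i-\sigma_r,\qquad\mu_t=\frac{\nu_t}{1+\sigma_r\nu_t},\qquad M_t=\sum_{\tau\le t}\mu_\tau,\qquad w_i^t=u_i^t\prod_{\tau\le t}(1+\sigma_r\nu_\tau).$$
The active indices form the set $I=I_r$, and
$$w_i^{t-1}=w_i^tg_i^t,\qquad g_i^t=1+\mu_t\varphi_i(x^t)>0 .\tag{6.2}$$

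We have $\mu_t\asymp\kappa_t$ if $\sigma_r=0$, and $\mu_t\asymp1$ otherwise. So $\mu_t\asymp\mu_{t-1}$, and $1\lesssim\mu_\tau\lesssim\mu_t$ for $\tau\le t$. Either $\mu_t$ is bounded or $\mu_t\to\infty$.

Put $d_t=\operatorname{dist}(x^t,V_{r+1})$. We shall prove that
$$\operatorname{dist}(x^t,V_r)\lesssim1/M_t\quad\Longrightarrow\quad d_t\lesssim1/M_t .\tag{6.3}$$

This suffices. Indeed, Proposition 1 starts an induction on $r$. Since $K_t\gtrsim t$ and only $\sigma_0$ can vanish, we obtain $\operatorname{dist}(x^t,V^*)\lesssim1/K_t$ and $|x^t|\lesssim1/t$. For large $t$ the projection of $x^t$ onto $V^*$ lies in $X^*$, which gives (6.1).

Assume the hypothesis of (6.3).

**1) Preliminaries.** Call $V$ *admissible* if $V=V_r\cap\bigcap_{i\in S}L_i$ for some $S\subset I$, and $V\ne V_{r+1}$. There are finitely many such subspaces.

For each of them we use Section 5 with $R=R(V)$, $x=x^t$, and $p=p^t$ the normalized restriction of $w^t$ to $R$. Condition (5.2) follows from (4.3), because the other gradients are orthogonal to $V$. Primes again refer to step $t-1$. By (6.2),
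$$p_i'=p_ig_i/G,\qquad G=1+\mu\bar\varphi,\qquad\bar\varphi=\sum p_i\varphi_i(x).\tag{6.4}$$
Proposition 2a) gives
$$\bar\varphi\ge-C|\xi|,\qquad|\bar\varphi|\lesssim\sqrt H.\tag{6.5}$$

The cone $\mathcal C$ is nontrivial. Otherwise Gordan's alternative gives $h\in V$ with $a_i^Th>0$ on the nonempty set $I\cap R$. A small positive multiple of $h$ would then be a point of $X_r$ at which an active $\varphi_i$ is positive, which is impossible.

Let $N$ be the set of passive indices in $R(V_r)$, and put
$$\pi_t=\sum_{i\in N}w_i^t\Big/\min_{i\in I}w_i^t .$$
The point $x^t$ maximizes $\sum_Nw_i^t\varphi_i$ on $x^t+V_{r+1}$. This slice contains a point of norm $d_t$, at which all passive $\varphi_i\ge c$ if $d_t$ is small. Also $|\varphi_i(x^t)|\lesssim d_t$ for $i\in I$. By (6.2),
$$\pi_t\le\pi_{t-1}\frac{1+C\mu_td_t}{1+c\mu_t}\qquad\text{whenever $d_t$ is small.}\tag{6.6}$$

**2) The bound $d_t\lesssim1/\mu_t$.** This is trivial if $\mu_t$ is bounded, so let $\mu_t\to\infty$. Then $r=0$ and $\sigma_0=0$. Since $f_i(x^t)>-1/\mu_t$, all limit points lie in $X^*$. Hence $\delta_t=d_t+1/\mu_t\to0$.

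By (6.6), $\pi_t\lesssim\delta_t$. By (5.2) and (2.3), $|b(p^t)|\lesssim d_t+\pi_t\lesssim\delta_t$ for every admissible $V$.

Fix a large $t$ and an admissible $V$, and put $\eta(V)=1/\mu+\operatorname{dist}(x,V)$. By (5.1), $\sum_{i\notin J}p_i'\lesssim\delta_{t-1}$, so this sum is below $1/2$. Proposition 2b) and (6.4) give
$$G=\sum p_ig_i\le C\mu\eta(V)+G\sum_{i\notin J}p_i'.$$
Hence $G\lesssim\mu\eta(V)$. Since $p_i\varphi_i(x)\le Gp_i'/\mu$, Proposition 2b) also gives
$$H\lesssim\eta(V)^2+\eta(V)\delta_{t-1}.$$
By (5.1), some $j\in J$ has $p_j\ge1/(2m)$. By (2.4),
$$\eta(V\cap L_j)\lesssim\eta(V)+\sqrt{\eta(V)\delta_{t-1}} .$$

We start from $\eta(V_r)\lesssim1/\mu_t\lesssim\delta_{t-1}$ and reach $V_{r+1}$ after at most $n$ reductions. Therefore
$$\mu_t\delta_t\le C(\mu_{t-1}\delta_{t-1})^{1-2^{-n}},$$
and $\mu_t\delta_t$ is bounded.

Two applications of (6.6) now give $\pi_t\lesssim\mu_t^{-2}$. Thus, whether or not $\mu_t$ is bounded,
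$$\mu_td_t\lesssim1,\qquad\mu_t^2H_t\lesssim1\quad\text{for every admissible }V.\tag{6.7}$$

**3) An entropy inequality.** For an admissible $V$ let
$$\Psi_t=\min\{\mathrm{KL}(v,p^t):v\in\mathcal C,\ |v|_1=1\}.$$
The decomposition (5.1) gives $\Psi_t\le-\ln(1-|z|_1)$. Hence
$$\min(1,\Psi_t)\lesssim\sqrt{H_t}.\tag{6.8}$$

We claim that
$$\Psi_t=o(M_t).\tag{6.9}$$
If $\mu_t\to\infty$, this follows from (6.7) and (6.8). Let $\mu_t$ be bounded. By (6.4) and (6.5) for $V_r$, we have $\ln|w^t|_1\le o(t)$. For $\bar x^t=M_t^{-1}\sum_{\tau\le t}\mu_\tau x^\tau$, concavity gives
$$\ln(w_i^t/w_i^0)\ge-M_t\varphi_i(\bar x^t).$$
So $\liminf\varphi_i(\bar x^t)\ge0$ for all $i\in R(V_r)$, and the limit points of $\bar x^t$ lie in $X_r$. For $i\in I$ we therefore have $\varphi_i(\bar x^t)\to0$ and $\ln(|w^t|_1/w_i^t)=o(t)$. This proves (6.9).

Let $v$ and $v'$ be the minimizers defining $\Psi_t$ and $\Psi_{t-1}$. We use a proximity argument from separable convex optimization [HocS90]. Split $p-v=z'+z''$ by Assertion 1, applied to the map $z\mapsto(b(z),\sum z_i)$. The vector $v+z'$ is feasible and lies coordinatewise between $v$ and $p$. It has a smaller entropy distance to $p$ unless $z'=0$. Hence $z'=0$, and
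$$|v-p|_1\lesssim|b(p)|\lesssim\sqrt H.$$

For the entropy projection $v$ of $p$ onto a convex set containing $v'$, Csiszár's inequality [Csi75] states that $\mathrm{KL}(v',p)\ge\mathrm{KL}(v',v)+\mathrm{KL}(v,p)$. With (6.4) and Jensen's inequality, it gives
$$\Psi_t-\Psi_{t-1}\le\sum v_i'\ln\frac{v_ig_i}{v_i'G}\le\ln\sum\frac{v_ig_i}G\le\frac\mu G\sum(v_i-p_i)\varphi_i(x).$$
Substitute $\varphi_i(x)=\psi_i+a_i^T\xi$. By Proposition 2a), the last sum is at most $-cH+C|\xi|^2+C|\xi|\sqrt H$. So, with new constants,
$$\Psi_t-\Psi_{t-1}\le\frac{\mu_t}{G_t}\big(C|\xi^t|^2-cH_t\big).\tag{6.10}$$

We also need the variance $\beta^2=\sum p_i(\varphi_i(x)-\bar\varphi)^2$. By (6.4),
$$\tfrac12\beta^2-C|\xi|^2\le\sum p_i(\varphi_i(x)-\bar\varphi)\psi_i=\frac G\mu\sum(p_i'-p_i)\psi_i .$$
Here $G/\mu$ is bounded and $-\sum p_i\psi_i\lesssim|\xi|^2$. Concavity at $x'$ and (5.2) give
$$\sum p_i'\psi_i\le\sum p_i'\psi_i'+\sum p_i'\big(\nabla\varphi_i(x')-a_i\big)^T(\xi-\xi')\lesssim H'+H.$$
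With (6.5), we conclude that
$$\beta_t^2\le\sum p_i^t\varphi_i(x^t)^2\lesssim H_t+H_{t-1}.\tag{6.11}$$

**4) A mean square estimate.** Let $s\to\infty$ along any sequence with $M_s/\mu_s\to\infty$. For $0<a<1$ define the window
$$W_a=\{t\le s:M_t\ge(1-a)M_s\}.$$
Then $\sum_{W_a}\mu_t=(a+o(1))M_s$. Call $V$ *good* if, for some $a$ and along some subsequence,
$$\sum_{t\in W_a}\mu_t\operatorname{dist}(x^t,V)^2=O(1/M_s).\tag{6.12}$$
By hypothesis $V_r$ is good. We show that if $V$ is admissible and good, then $V\cap L_j$ is good for some $j\in I\cap R(V)$.

On $W_a$ we have $\mu_t^2|\xi^t|^2\lesssim\mu_s/M_s\to0$. By (6.5) and (6.7), $\frac12\le G_t\lesssim1$ there. With $C$ from (6.10), put
$$\Phi_t=\Psi_t+2C\sum_{t<\tau\le s}\mu_\tau|\xi^\tau|^2 .$$
The added sum is at most $B/M_s$ for some constant $B$, and
$$\Phi_t+c_1\mu_tH_t\le\Phi_{t-1}\qquad(t\in W_a).\tag{6.13}$$

Let $t_1$ be the index preceding $W_{a/2}$. We claim that $\Phi_{t_1}=O(1/M_s)$. Suppose $\Phi_{t_1}>2B/M_s$. Then $\Psi_t\ge\Phi_t/2$ on $W_a\setminus W_{a/2}$, so $\min(1,\Phi_t)\lesssim\sqrt{H_t}$ there.

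By (6.9) and (6.13), the steps of this set with $\Phi_t\ge1$ have $\sum\mu_t=o(M_s)$. At the other steps, $\Phi_{t-1}\ge\Phi_t(1+c_2\mu_t\Phi_t)$, and $\mu_t\Phi_t\lesssim1$ by (6.7). Hence $1/\Phi_t-1/\Phi_{t-1}\gtrsim\mu_t$. Summation proves the claim.

Now (6.13) gives $\sum_{W_{a/2}}\mu_tH_t=O(1/M_s)$. Since $\mu_t\asymp\mu_{t-1}$,
$$\sum_{W_{a/3}}\mu_t(H_t+H_{t-1})=O(1/M_s).\tag{6.14}$$
In particular $H_s\to0$, so the largest coordinate $p_j^s\ge1/m$ has an active index $j$. Pass to a subsequence on which $j$ is constant.

For $a'\le a/3$, relations (6.4), (6.11), (6.14) and the Cauchy–Schwarz inequality give
$$\sum_{W_{a'}}|p^t-p^{t-1}|_1\le2\sum_{W_{a'}}\mu_t\beta_t\le C\sqrt{a'+o(1)},$$
with $C$ independent of $a'$. For small $a'$ we thus have $p_j^t\ge1/(2m)$ throughout $W_{a'}$. There,
$$|P_jx^t|^2+\varphi_j(x^t)^2\lesssim H_t+H_{t-1}.$$
By (2.4) and (6.14), $V\cap L_j$ is good.

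After finitely many reductions, $V_{r+1}$ is good.

If $\mu_t$ is bounded, this argument applies to every sequence $s\to\infty$, and so $d_t\to0$. In both cases (6.6) and (6.7) now give $\pi_t\lesssim\vartheta^t/\mu_t$ with some $\vartheta<1$. Since $M_t\lesssim t\mu_t$,
$$\sum_{\tau\ge t}\pi_\tau\lesssim1/M_t.\tag{6.15}$$

**5) The last iterate.** Suppose $M_sd_s\to\infty$ along some sequence. By (6.7), $M_s/\mu_s\to\infty$. By part 4 we may assume that $\sum_{W_a}\mu_td_t^2=O(1/M_s)$. Then $\sum_{W_a}\mu_td_t=O(1)$, and some $t_0\in W_a$ has $d_{t_0}=O(1/M_s)$.

Let $E=V_r\cap V_{r+1}^\perp$. Write the projection of $x^t$ onto $V_{r+1}^\perp$ as $z^t=h^t+\xi^t$, with $h^t\in E$ and $\xi^t\perp V_r$. Then $|z^t|=d_t$, and $|\xi^t|=O(1/M_s)$ on $W_a$.

For $i\in I$ put $Q_i=-\nabla^2\varphi_i(0)$. Differences of gradients of $\varphi_i$ lie in the range of $Q_i$, by A3. Therefore
$$\varphi_i(x)=a_i^Tz+O(d^2),\qquad\nabla\varphi_i(x)=a_i-Q_i\big(z+O(d^2)\big).$$
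Subtract the stationarity conditions on $E$ at steps $t$ and $t-1$, and use (6.2). With $\epsilon_t=\mu_t(d_t^2+d_{t-1}^2)+\pi_t+\pi_{t-1}$, the result is
$$P_E\sum_{i\in I}w_i\Big[Q_i\big(z-z'+O(\epsilon)\big)+\mu a_i\big(a_i^Tz+O(\epsilon)\big)\Big]=O\big(\epsilon\min_Iw_i\big).\tag{6.16}$$
By (6.15), $\sum_{t_0<t\le s}\epsilon_t=O(1/M_s)$.

Put $Q=P_E\sum_Iw_iQ_i$ and $B=P_E\sum_Iw_ia_ia_i^T$. Their restrictions to $E$ are positive semidefinite and have a positive definite sum. Define
$$A=A(w,\mu)=\big((Q+\mu B)|_E\big)^{-1}Q|_E .$$

We also need maps $Y_Q,Y_B:\mathbb R^n\to E$ with $QY_Q=Q$ and $BY_B=B$. To obtain them, apply Assertion 2 on the orthogonal complement in $E$ of the common null space of the $Q_i$, and likewise for the $a_i^T$. These maps are bounded uniformly in $w$, and $\|Y_Q(w)-Y_Q(w')\|\lesssim\mu d$.

The inverse in the definition of $A$ has norm $O(1/\min_Iw_i)$. So Assertion 2 turns (6.16) into
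$$h=A\big(h'-Y_Q(\xi-\xi')\big)-(\mathrm{Id}-A)Y_B\xi+O(\epsilon).$$
For $\hat h^t=h^t+Y_Q(w^t)\xi^t$ this becomes
$$\hat h^t=A_t\hat h^{t-1}+(\mathrm{Id}-A_t)\zeta^t+O(\epsilon_t),\qquad\zeta^t=(Y_Q-Y_B)\xi^t=O(1/M_s).\tag{6.17}$$

The matrices $A_t$ need not be Euclidean contractions. They are controlled by the following assertion, proved in the Appendix.

**Assertion 3.** *There are norms $\mathcal N_w$ on $E$ and a constant $C$, independent of $w>0$ and $\mu>0$, such that*
$$|l|\le\mathcal N_w(l)\le C|l|,\qquad\mathcal N_w(A^Tl)+|l-A^Tl|\le\mathcal N_w(l),$$
$$\mathcal N_{w'}\le\big(1+C\max_i|w_i'/w_i-1|\big)\mathcal N_w .$$

Take a unit vector $l_s\in E$ and define $l_{t-1}=A_t^Tl_t$. Then
$$\mathcal N_{w^{t-1}}(l_{t-1})\le(1+C\mu_td_t)\big(\mathcal N_{w^t}(l_t)-|l_t-l_{t-1}|\big).$$
Since $\sum\mu_td_t=O(1)$, both $\max|l_t|$ and $\sum|l_t-l_{t-1}|$ are $O(1)$ on $[t_0,s]$. By (6.17),
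$$l_s^T\hat h^s=l_{t_0}^T\hat h^{t_0}+\sum_{t_0<t\le s}\big[(l_t-l_{t-1})^T\zeta^t+O(\epsilon_t)\big]=O(1/M_s).$$
Hence $d_s=O(1/M_s)$, a contradiction. This proves (6.3) and the theorem. ∎

**Remark 1.** Theorem 1 also holds for the MBF method, which minimizes $f_0-k_s^{-1}\sum u_i^{s-1}\ln(1+k_sf_i)$ and uses $\nu_s=k_s$ in the update. Here $\kappa_s=k_s$, and any $k_1>0$ is allowed.

Minimizers exist by A2, since $f_0$ grows at least linearly along the recession directions of the feasible set. In the proof of Proposition 1 one has $\theta=1$, and all terms involving $\theta-1$ vanish. The iterates are bounded because $f_i(x^s)>-1/k_1$ and $f_0(x^s)-f^*\le\Lambda/k_1$. Section 6 is unchanged.

## 7. Examples

*The first estimate in (6.1) is sharp for every sequence (4.2).* Consider $\min\{x^2/2:x\ge0\}$. By (4.3), $u^t=\theta_tx^t$, so $x^t>0$ and
$$\frac1{u^t}-\frac1{u^{t-1}}=\frac{\nu_tx^t}{u^{t-1}}\le4\kappa_t .$$
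Hence $x^s\gtrsim1/K_s$.

*A3 cannot be replaced by polynomial data.* Minimize
$$f_0=x_1^2(1+x_2)+(x_1^2+x_2^2)^2\qquad\text{subject to }x_1\ge0 .$$
The function is convex, because $\partial_{11}f_0>0$ and
$$\det\nabla^2f_0=4x_1^2(1-6x_2+24x_2^2+12x_1^2)+24x_2^2(1+x_2+2x_2^2)\ge0 .$$
The only solution is $0$, and part 1 of the proof of Proposition 1 applies.

The first equation of (4.3) gives $u^t\asymp x_1^t$. As above, $x_1^s\gtrsim1/K_s$. The second equation is $x_1^2+4x_2(x_1^2+x_2^2)=0$, which implies $|x_2|\ge\min(\frac18,\frac12x_1^{2/3})$. So $|x^s|\gtrsim K_s^{-2/3}$.

## 8. Shifted Distance Functions of High Order

The constant in Theorem 1 is not explicit. A nonasymptotic estimate is available for a shifted version of Huard's reciprocal IDF. Let
$$0<\delta\le\tfrac12,\qquad f^*+\delta\le\alpha\le f^*+2\delta,\qquad\ell=\lceil\log_2\delta^{-1}\rceil .$$
For instance, one can take $\alpha=f_0(y)+\delta$ with $y$ feasible and $\delta$-optimal. On the set where all brackets are positive, define
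$$S(x)=(\alpha-f_0(x))^{-\ell}+\sum_{i=1}^m(f_i(x)+\delta)^{-\ell}.$$
The high power plays the part of $\ell$ multiplier updates made at one point.

In this section $\varphi_0=f^*-f_0$ and $\varphi_i=f_i$ for $i\ge1$. We include the index $0$ in $R(V)$ when $V\not\subset L_0$.

Fix a ball about $x^*$, of radius at least $1$, that contains the bounded set $\{x:\varphi_i(x)\ge-2,\ i=0,\dots,m\}$. A *condition number* is any $\chi\ge m+n+2$ that bounds:

- the radius of this ball and the constant in (2.2) on it;
- the reciprocals of the positive numbers $\varphi_i(0)$;
- the constant of Assertion 1 for $b$, and the entries of $\bar v$, for $V=\mathbb R^n$ and for every intersection $V$ of active $L_i$, with $R=R(V)$.

Every problem satisfying A1–A3 has a finite condition number.

**Theorem 2.** *There is an absolute constant $c$ such that, under A1–A3,*
$$S(\tilde x)\le\min S+\chi^{-c\ell}\delta^2\quad\Longrightarrow\quad\operatorname{dist}(\tilde x,X^*)\le\chi^{cn}\delta .$$

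**Proof.** The constants in (2.3), (2.4) and Section 5 arise from the listed quantities by a fixed number of operations. So all constants in this proof are bounded by an absolute power of $\chi$.

Let $x$ minimize $S$, and let $g_i$ be the brackets at $x$. The active $\varphi_i$ vanish on $V^*$, and their subspaces $L_i$ intersect in $V^*$.

Let $V\ne V^*$ be $\mathbb R^n$ or an intersection of active $L_i$. Condition (5.2) holds with $p_i\propto g_i^{-\ell-1}$, $i\in R(V)$. As in part 1 of Section 6, $J\neq\emptyset$.

Put $\eta=2\delta+\operatorname{dist}(x,V)$. By Proposition 2b), $\min_{R(V)}g_i\le C_1\eta$. Hence $p_i\le(C_1\eta/g_i)^{\ell+1}$. If $g_i>2C_1\eta$, then $p_ig_i\le C_1\eta2^{-\ell}\le C_1\eta^2$. By (5.1), the other indices outside $J$ contribute $O(\eta\sqrt H)$ to $\sum p_ig_i$. So Proposition 2b) gives
$$H\lesssim\eta^2 .$$

Let $p_j$ be the largest weight. If $j$ is passive, then $H\ge1/(m+1)$, so $\operatorname{dist}(x,V^*)\le|x|\lesssim\eta$ and we stop. If $j$ is active, then $|P_jx|\lesssim\eta$ and $|\varphi_j(x)|\lesssim\eta$. In that case $\operatorname{dist}(x,V\cap L_j)\lesssim\eta$ by (2.4), and we replace $V$ by $V\cap L_j$.

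Starting from $V=\mathbb R^n$, after at most $n$ reductions we obtain $\operatorname{dist}(x,V^*)\le\chi^{O(n)}\delta$. At $z=P_{V^*}x$ the active functions vanish, and the passive ones are at least $-\epsilon$ with $\epsilon=\chi^{O(n)}\delta$. By concavity, $z/(1+\chi\epsilon)\in X^*$. This proves the estimate for $x$.

Finally, all brackets are at most $\chi^{O(1)}$ on the domain of $S$. So (2.2) gives
$$h^T\nabla^2S\,h\ge\chi^{-O(\ell)}\sum_{i=0}^m\big(|P_ih|^2+(\nabla\varphi_i^Th)^2\big)\ge\chi^{-O(\ell)}|h|^2,$$
where we used $\bigcap L_i=\{0\}$, a consequence of A2. Hence $|\tilde x-x|\le\delta$ if $c$ is large enough. ∎

Given $\chi$ and $\varepsilon<1$, take $\delta=\varepsilon\chi^{-cn}$. Then $f^*$ is needed to $O(n\ln\chi+\ln\varepsilon^{-1})$ digits. Since $\min S\le(m+1)\delta^{-\ell}$, the convex function $S$ must be minimized to
$$O\big((n\ln\chi+\ln\varepsilon^{-1})^2\big)$$
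digits.

For problem (3.1), all $L_i$ are coordinate subspaces and all $a_i$ are signed unit vectors, so $\chi$ is polynomial in $n$. In contrast, (3.2) shows that the classical center needs a level with at least $2^{n-1}\log_2(4\varepsilon)^{-1}-O(\ln n)$ binary digits.

## 9. The "Hot" Start

Polyak calls a minimizer a "hot" start if, from then on, each minimizer lies in the region of quadratic convergence of Newton's method for the next subproblem. He derived this from the stable conditioning of the MIDF Hessian. In degenerate problems the Hessian can become arbitrarily ill conditioned, but the conclusion survives.

**Theorem 3.** *Under the assumptions of Theorem 1, let the center and the parameter be fixed. For all large $s$, Newton's method with unit steps for $F(\cdot,\alpha,u^{s-1},k)$, started at $z^0=x^{s-1}$, is well defined and satisfies*
$$|z^0-x^s|\le C/s,\qquad|z^{j+1}-x^s|\le C|z^j-x^s|^2,$$
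*with $C$ independent of $s$ and $j$. Thus $O(\ln\ln\varepsilon^{-1})$ steps find $x^s$ to accuracy $\varepsilon$.*

**Proof.** The MIDF is $\sum_{i=0}^mc_iF_i$, with weights $c_i>0$ and the fixed functions $F_0=-\ln\Delta$ and $F_i=-\ln(kf_i+\Delta)$.

On a small closed ball about $x^*$, each $\nabla^2F_i$ is Lipschitz. It has a constant null space and is uniformly positive definite on the orthogonal complement. These null spaces intersect in $\bigcap L_i=\{0\}$.

For $z$ and $x=x^s$ in this ball, we can therefore write
$$\nabla F_i(x)-\nabla F_i(z)-\nabla^2F_i(z)(x-z)=\nabla^2F_i(z)r_i,\qquad|r_i|\lesssim|z-x|^2 .$$
The Newton iterate $z^+$ satisfies $\sum c_i\nabla^2F_i(z)(z^+-x-r_i)=0$. Assertion 2 gives $|z^+-x|\le C|z-x|^2$, uniformly in the weights.

By Theorem 1, $x^{s-1}$ and $x^s$ lie within $O(1/s)$ of $x^*$. So for large $s$ all Newton iterates stay in the ball. ∎

## 10. Concluding Remarks

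Under A1–A3, degeneracy can destroy the linear rate of the MCM with a fixed center and parameter. It cannot make the error decay more slowly than $1/s$. When the center or the parameter moves according to (4.2), the error remains of the first order in $\Delta/k$. Classical centers have no such property.

Several questions remain open.

First, Theorem 1 concerns exact minimizers, and we have not bounded its constant. The nonasymptotic estimate of Theorem 2 is for a different function. We do not know whether the MCM itself obeys a similar bound.

Second, Theorem 3 does not bound the work done before the "hot" start. Polyak's question on the overall complexity of the Newton MCM is therefore not settled here.

Third, the proofs use A3 and the finiteness of the constraint set. They do not apply to general semidefinite or second order cone constraints.

## Appendix

**Proof of Assertion 1.** Among the splittings with $b(z')=0$ and $z_i'$ between $0$ and $z_i$, choose one that minimizes $|z''|_1$. Consider the closed cone of vectors that are supported in the support of $z''$ and agree with it in sign.

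The map $b$ vanishes on this cone only at $0$. Otherwise a small multiple of a null vector could be moved from $z''$ to $z'$. By compactness, $|\zeta|_1\le\chi|b(\zeta)|$ on the cone. There are finitely many such cones, and $b(z'')=b(z)$. ∎

**Proof of Assertion 2.** We use induction on the dimension. Discard the zero maps, and let $\|D_1\|$ be the largest remaining norm. Multiplying the equation by $h^*$ and using the Cauchy–Schwarz inequality gives
$$\sum\|D_j\||B_jh|^2\le c_0^{-2}\sum\|D_j\||r_j|^2 .$$
So $|B_1h|\lesssim\max|r_j|$. The same bound holds for the component $h_1$ of $h$ orthogonal to $\ker B_1$.

The other component solves a system of the same type on $\ker B_1$, with data $r_j-B_jh_1$. Only finitely many subspaces occur in the induction, so the bound is uniform. It also implies unique solvability.

If $\tilde h$ solves the system with weights $(1+\epsilon_j)D_j$, then $\tilde h-h$ solves the original system with data $-\epsilon_j(B_j\tilde h-r_j)$. This gives the last statement. ∎

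**Proof of Assertion 3.** Regard $Q$ and $B$ as operators on $E$. Choose a basis in which both quadratic forms are diagonal, with entries $q_j$ and $b_j$.

For $\tau>0$, let $T_w(\tau)$ multiply the $j$-th basis vector by $e^{-\tau b_j/q_j}$, or by $0$ if $q_j=0$. Put $T_w(0)=\mathrm{Id}$. This is a semigroup. Checking on the basis vectors gives
$$A=\int_0^\infty e^{-\tau}T_w(\mu\tau)\,d\tau,\qquad T_w(\tau)=\frac1{2\pi\mathrm i}\int e^z(zQ+\tau B)^{-1}zQ\,\frac{dz}z .$$
The contour is the boundary of $\{|z|\ge1,\ |\arg z|\le3\pi/4\}$, oriented upward.

Apply Assertion 2 to the maps $Q_i^{1/2}$ and $a_i^T$ on $E$, with weights $zw_i$ and $\tau w_i$. After a common rotation, all weights have arguments in $[-3\pi/8,3\pi/8]$. Integration along the contour then gives
$$\|T_w(\tau)\|\le C,\qquad\|T_{w'}(\tau)-T_w(\tau)\|\le C\max_i|w_i'/w_i-1|,$$
uniformly in $w$ and $\tau$.

Define $\mathcal N_w(l)$ as the total variation of $\tau\mapsto T_w(\tau)^Tl$ on $[0,\infty)$, plus $|T_w(\infty)^Tl|$. This is a norm, and $\mathcal N_w(l)\ge|l|$. The semigroup property gives
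$$\mathcal N_w(T_w(\tau)^Tl)+|l-T_w(\tau)^Tl|\le\mathcal N_w(l).$$
Averaging over $\tau$ gives the same inequality for $A^T$.

On $(0,\infty)$, each coordinate of $T_w(\tau)^Tl$ and of $(T_{w'}(\tau)-T_w(\tau))^Tl$ is a real combination of at most $2n$ real exponentials. Such a function has at most $2n$ intervals of monotonicity. Its variation, including a jump at $0$, is therefore at most $4n+2$ times the supremum of its modulus. This proves the two remaining bounds. ∎

## References

[Alv00] Alvarez, F., Absolute minimizer in convex programming by exponential penalty, *J. Convex Anal.* 7 (2000), 197–202.

[AzIMM22] Azizian, W., Iutzeler, F., Malick, J., Mertikopoulos, P., The rate of convergence of Bregman proximal methods: local geometry vs. regularity vs. sharpness, arXiv:2211.08043.

[BorW81] Borwein, J., Wolkowicz, H., Regularizing the abstract convex program, *J. Math. Anal. Appl.* 83 (1981), 495–530.

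[ComS94] Cominetti, R., San Martín, J., Asymptotic analysis of the exponential penalty trajectory in linear programming, *Math. Programming* 67 (1994), 169–187.

[Csi75] Csiszár, I., I-divergence geometry of probability distributions and minimization problems, *Ann. Probab.* 3 (1975), 146–158.

[DiaILY26] Díaz, M., Izquierdo Lehmann, P., Lu, H., Yang, J., Active set identification and rapid convergence for degenerate primal-dual problems, arXiv:2602.10436.

[Dik74] Dikin, I., On the speed of an iterative process, *Upravlyaemye Sistemy* 12 (1974).

[HocS90] Hochbaum, D., Shanthikumar, J., Convex separable optimization is not much harder than linear optimization, *J. ACM* 37 (1990), 843–862.

[Hof52] Hoffman, A., On approximate solutions of systems of linear inequalities, *J. Res. Nat. Bur. Standards* 49 (1952), 263–265.

[Huar67] Huard, P., Resolution of mathematical programming with nonlinear constraints by the method of centres, in *Nonlinear Programming*, North-Holland (1967), 207–219.

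[JenP94] Jensen, D., Polyak, R., The convergence of a modified barrier method for convex programming, *IBM J. Res. Develop.* 38 (1994), 307–321.

[LuoT92] Luo, Z.-Q., Tseng, P., On the linear convergence of descent methods for convex essentially smooth minimization, *SIAM J. Control Optim.* 30 (1992), 408–425.

[MohST26] Mohammad-Nezhad, A., Sampourmahani, P., Terlaky, T., Ramification of weighted central paths and super-linear interior-point methods for semi-definite optimization, arXiv:2611.07080.

[Pol92] Polyak, R., Modified barrier functions (theory and methods), *Math. Programming* 54 (1992), 177–222.

[Pol97] Polyak, R., Modified interior distance functions (theory and methods), Report, George Mason University; see also *Contemp. Math.* 209 (1997).

[Pol17] Polyak, R., Exterior distance function, arXiv:1706.08541.

[PolT97] Polyak, R., Teboulle, M., Nonlinear rescaling and proximal-like methods in convex optimization, *Math. Programming* 76 (1997), 265–284.

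[Pow95] Powell, M. J. D., Some convergence properties of the modified log barrier method for linear programming, *SIAM J. Optim.* 5 (1995), 695–739.

[Ren88] Renegar, J., A polynomial-time algorithm, based on Newton's method, for linear programming, *Math. Programming* 40 (1988), 59–93.

[Rock69] Rockafellar, R. T., The elementary vectors of a subspace of $R^N$, in *Combinatorial Mathematics and its Applications*, Univ. North Carolina Press (1969), 104–127.

[SrWW21] Sremac, S., Woerdeman, H., Wolkowicz, H., Error bounds and singularity degree in semidefinite programming, *SIAM J. Optim.* 31 (2021), 812–836.

[Ste89] Stewart, G. W., On scaled projections and pseudoinverses, *Linear Algebra Appl.* 112 (1989), 189–193.

[Tod90] Todd, M., A Dantzig–Wolfe-like variant of Karmarkar's interior-point linear programming algorithm, *Oper. Res.* 38 (1990), 1006–1018.

[WanP94] Wang, T., Pang, J.-S., Global error bounds for convex quadratic inequality systems, *Optimization* 31 (1994), 1–12.
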